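\documentclass[11pt,reqno]{amsart}
\usepackage{amsmath,amssymb}
\usepackage[hidelinks]{hyperref}
\allowdisplaybreaks
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\dd}{\mathrm d}
\newcommand{\ee}{\mathbf e}
\newcommand{\eps}{\varepsilon}
\newcommand{\Lip}{\mathrm{Lip}}
\newcommand{\one}{\mathbf 1}
\DeclareMathOperator{\supp}{supp}

\title[Regularity of the mean reflection]{Regularity of the reflection measure for mean reflected SPDEs with non-degenerate white noise}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\noindent{\bf Abstract:}
We prove that the reflection measure of a mean reflected stochastic heat equation with multiplicative space-time white noise has a locally bounded density in the interior of the domain. The coefficients are autonomous and Lipschitz, the noise coefficient is bounded above and away from zero, and the constraint function is increasing and bi-Lipschitz in the state and smooth in space and time. The proof rests on an It\^o formula in the mean and on a Weyl lemma for laws: with such coefficients, the one-point law of the solution is a $C^\infty$ function of space and time, in total variation, at interior points outside the support of the reflection.

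\section{Introduction}

We study the stochastic heat equation with mean reflection
\begin{equation}\label{SPDE}
\left\{\begin{aligned}
&\partial_tu-\partial_x^2u+f(u)=\sigma(u)\dot W+K,\qquad t>0,\ x\in(0,1),\\
&u(0,x)=u_0(x),\qquad u(t,0)=u(t,1)=0,
\end{aligned}\right.
\end{equation}
subject to
\begin{equation}\label{constraint}
M(t,x):=\E\big[h(t,x,u(t,x))\big]\ge0,\qquad \int M\,\dd K=0.
\end{equation}
Here $\dot W$ is a space-time white noise on $(\Omega,\mathcal F,\{\mathcal F_t\},\PP)$, and $u_0$ is continuous with $u_0(0)=u_0(1)=0$. The unknowns are the random field $u$ and a deterministic nonnegative measure $K$, the force that keeps the law of $u$ admissible.

Reflection on the paths of an SPDE goes back to Nualart and Pardoux \cite{NP} and Donati-Martin and Pardoux \cite{DP}. For additive noise the reflection measure is then singular, since the solution touches the wall at only finitely many points at each positive time \cite{DMZ}. Reflection on the law was introduced for backward SDEs by Briand, Elie and Hu \cite{BEH}. Duan, Hu and Peng \cite{DHP} proved that \eqref{SPDE}--\eqref{constraint} is well posed, and Zhang and Qian \cite{ZQ} studied the quadratic transportation cost inequality for its solution. In this theory $K$ is constructed only as a locally finite measure.

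This paper asks whether $K$ is a function. For a mean reflected SDE with generator $\mathcal A$ and a $C^2$ constraint function, Briand, Chaudru de Raynal, Guillin and Labart \cite[Section 2]{BCGL} deduced from It\^o's formula that
\begin{equation}\label{SDEdensity}
\dd K_t=\frac{(\E[\mathcal Ah(X_t)])^-}{\E[h'(X_t)]}\,\one_{\{\E h(X_t)=0\}}\,\dd t .
\end{equation}
This argument is not available for \eqref{SPDE} unless $h$ is affine. If $h=h(y)$ is smooth and the noise is regularized in space at scale $\eps$, It\^o's formula gives
\begin{equation}\label{formal}
(\partial_t-\partial_x^2)M=\E[h'(u)]K-\E[h'(u)f(u)]+\E\Big[h''(u)\big(c_\eps\sigma(u)^2-(\partial_xu)^2\big)\Big],
\end{equation}
and both $c_\eps$ and $(\partial_xu)^2$ diverge as $\eps\to0$. Renormalized It\^o formulas have been proved for additive noise and at least twice differentiable $h$; see \cite{Zam,Lan,Bel}. Regularity structures give a chain rule when all the coefficients are smooth \cite{BGHZ}. Neither approach covers the Lipschitz data for which \eqref{SPDE} is well posed.

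We show that the analogue of \eqref{SDEdensity} nevertheless holds. Suppose that $f$ and $\sigma$ are Lipschitz, that $\sigma$ is bounded above and away from zero, and that $h$ is increasing and bi-Lipschitz in $y$ and smooth in $(t,x)$. Our main result, Theorem \ref{thm:main}, states that on $(0,\infty)\times(0,1)$
\[
K=\frac{b^-}{\E[\partial_yh(t,x,u(t,x))]}\,\one_{\{M=0\}}\,\dd t\,\dd x,
\qquad (\partial_t-\partial_x^2)M=b\,\one_{\{M>0\}},
\]
where $b$ is locally H\"older continuous. Thus $K$ has a locally bounded density, and $M$ is a strong solution of a parabolic obstacle problem. No second derivative of $h$ in $y$ is needed. This is an effect of the noise, since the statement is false for $\sigma=0$.

There are two difficulties. The first is present even when $K=0$: we have to differentiate the law of $u(t,x)$ in $(t,x)$, although the paths are only H\"older continuous, of orders below $1/4$ in $t$ and $1/2$ in $x$. The regularity of the density of $u(t,x)$ in the \emph{state} variable has been studied extensively; see, e.g., \cite{BP,MN,FP,BC}. For regularity in $(t,x)$, the closest result we know is that of Morien \cite{Mor}, who used Malliavin calculus to obtain H\"older exponents up to $1/2$ in $t$ and below $1$ in $x$. Theorem \ref{thm:weyl} gives $C^\infty$ regularity in the interior, for autonomous Lipschitz coefficients with $\sigma$ as above.

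The proof starts from a Girsanov coupling, the tool behind the transportation inequalities of \cite{DGW,ZQ}, in the form introduced by Wang \cite{Wang}; see also \cite{WZ}. It shows that a small translation changes the local law by a small power of the translation. On the line, translations commute with the dynamics, so this gain can be collected once on each of $n$ successive time intervals. Iterating a H\"older estimate by translation invariance is a familiar device for elliptic equations \cite[Section 5.3]{CC}. Here we apply it to the evolution of the law, which is linear however rough the coefficients are.

The second difficulty is that $K$ destroys translation invariance and feeds back into the noise through $\sigma(u)$. To examine $M$ at scale $r$, we switch $K$ off during a time slightly longer than $r^2$. The modified law is smooth at scale $r$. Switching $K$ back on adds its heat potential to the solution, up to an error controlled pointwise by a small multiple of that same potential. This gives a rigorous substitute for \eqref{formal}, Theorem \ref{thm:ito}, in which $b$ is bounded by a fractional integral of $K$. An inequality of Lewy--Stampacchia type bounds $K$ by $b$ in return, and the two bounds together force $K$ to be locally bounded.

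Section 2 contains the assumptions and the three theorems, which are proved in Sections 3, 4 and 5. The Appendix collects auxiliary estimates.

\section{Statement of the main results}

We write $L=\partial_t-\partial_x^2$ and $L^*=-\partial_t-\partial_x^2$. For $p=(t,x)$ and $p'=(t',x')$, let
\[
d(p,p')=\max\{|t-t'|^{1/2},|x-x'|\},\qquad Q_r(p)=\{p':d(p,p')<r\}.
\]
The heat kernel on the line is $G(t,x)=G_t(x)=(4\pi t)^{-1/2}e^{-x^2/4t}$, with $G=0$ for $t\le0$. The Dirichlet heat kernel on $[0,1]$ is $G^D$. The norm of $L^q(\Omega)$ is $\|\cdot\|_q$. We denote by $[g]$ the Lipschitz constant of $g:\R\to\R$, and by $\Lip$ the Banach space with norm $|g(0)|+[g]$. After enlarging the probability space, we may suppose that $W$ is an $\{\mathcal F_t\}$-white noise on $\R_+\times\R$.

We use the notion of solution of \cite{DHP}, in the form in which the solution is constructed there; see also \cite[Sections 3 and 4]{ZQ}.

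\begin{definition}\label{def:flat}
A pair $(u,K)$ is a \emph{deterministic flat solution} of \eqref{SPDE} if:
\begin{itemize}
\item[(i)] $u$ is a continuous adapted field on $\R_+\times[0,1]$, and $\sup_{[0,T]\times[0,1]}|u|$ has moments of all orders for every $T$;
\item[(ii)] $K$ is a deterministic nonnegative Radon measure on $(0,\infty)\times(0,1)$;
\item[(iii)] $u=z+k$, where $k$ is deterministic and continuous, vanishes for $t=0$ and for $x\in\{0,1\}$, satisfies $Lk=K$ in distributions, and
\[
z(t,x)=G^D_tu_0(x)+\int_0^t\!\!\int_0^1G^D_{t-s}(x,y)\big[-f(u(s,y))\,\dd s\,\dd y+\sigma(u(s,y))W(\dd s,\dd y)\big];
\]
\item[(iv)] \eqref{constraint} holds.
\end{itemize}
\end{definition}

The coefficients $f,\sigma:\R\to\R$ are assumed to satisfy the following condition.
\begin{itemize}
\item[{\bf(I)}] For some $\Lambda\ge1$, we have $[f]\le\Lambda$, $[\sigma]\le\Lambda$ and $\Lambda^{-1}\le\sigma\le\Lambda$.
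\end{itemize}
For the constraint function we use two conditions.
\begin{itemize}
\item[{\bf(H1)}] $h$ is continuous on $\R_+\times[0,1]\times\R$, and there are $0<c_h\le C_h$ such that $c_h(y'-y)\le h(p,y')-h(p,y)\le C_h(y'-y)$ for all $p$ and all $y\le y'$.
\item[{\bf(H2)}] The map $p\mapsto h(p,\cdot)$ is $C^\infty$ from $(0,\infty)\times(0,1)$ into $\Lip$.
\end{itemize}
For example, $h(p,y)=h_0(y)-\ell(p)$ is allowed for every increasing bi-Lipschitz $h_0$ and every smooth $\ell$. Existence is provided by the following special case of a known result.

\begin{proposition}[{\cite[Theorem 4.4]{DHP}}]
Assume {\rm(I)} and {\rm(H1)}. Assume also that $u_0\ge0$, $h(t,0,0)=h(t,1,0)=0$, $h(t,x,0)\ge0$ and $|h(t,x,y)|\le C(1+|y|)$. Then \eqref{SPDE} has a unique deterministic flat solution.
\end{proposition}

Our first two theorems are local. They involve neither boundary conditions nor a constraint.

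\begin{definition}\label{def:local}
Let $O\subset(0,\infty)\times\R$ be open. A \emph{local solution} in $O$ consists of a continuous adapted field $u$ and a deterministic nonnegative Radon measure $K$ on $O$ with the following properties. For every $\psi\in C_c^\infty(O)$,
\[
\int uL^*\psi\,\dd p=-\int f(u)\psi\,\dd p+\int\sigma(u)\psi\,\dd W+\int\psi\,\dd K\quad\text{a.s.}
\]
For every compact $A\subset O$, we have $\sup_{p\in A}\|u(p)\|_q<\infty$ for all $q<\infty$, and there are $C_A,r_A>0$ such that
\begin{equation}\label{morrey}
K(Q_r(p))\le C_A\,r^{3/2},\qquad p\in A,\ r\le r_A.
\end{equation}
\end{definition}

Since $Q_r(p)$ has area $4r^3$, condition \eqref{morrey} allows singular measures. We shall verify it for flat solutions in Section 5.

\begin{theorem}[Weyl lemma for laws]\label{thm:weyl}
Assume {\rm(I)}, and let $(u,K)$ be a local solution in $O$. Then $u(p)$ has a bounded continuous density $\mu_p$ for each $p\in O$, and $p\mapsto\mu_p$ is $C^\infty$ from $O\setminus\supp K$ into $L^1(\R)\cap C_b(\R)$. In particular, $(t,x)\mapsto\E[g(u(t,x))]$ is $C^\infty$ on $O\setminus\supp K$ for every bounded measurable $g$.
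\end{theorem}

\begin{theorem}[It\^o formula in the mean]\label{thm:ito}
Assume {\rm(I)}. Let $(u,K)$ be a local solution in $O$, and let $p\mapsto h(p,\cdot)$ be $C^\infty$ from $O$ into $\Lip$. Put
\[
M(p)=\E[h(p,u(p))],\qquad a(p)=\E[\partial_yh(p,u(p))].
\]
Then $a$ is locally H\"older continuous, and
\begin{equation}\label{ito}
LM=aK+b
\end{equation}
in distributions, for a function $b\in L^1_{\rm loc}(O)$. With $\gamma=1/50$, for every compact $A\subset O$ there are a compact $A'\subset O$ and a constant $C$ such that
\begin{equation}\label{riesz}
|b(p)|\le C+C\int_{A'}d(p,p')^{\gamma-3}K(\dd p')\qquad\text{for a.e. }p\in A.
\end{equation}
If $K$ has a locally bounded density, then $b$ is locally H\"older continuous.
\end{theorem}

\begin{theorem}[Regularity of the reflection]\label{thm:main}
Assume {\rm(I)}, {\rm(H1)} and {\rm(H2)}, and let $(u,K)$ be a deterministic flat solution of \eqref{SPDE}. Then $(u,K)$ is a local solution in $O=(0,\infty)\times(0,1)$, the functions $a\ge c_h$ and $b$ of Theorem \ref{thm:ito} are locally H\"older continuous on $O$, and the following hold.
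\begin{itemize}
\item[(i)] $K$ is absolutely continuous, with the locally bounded density
\begin{equation}\label{kappa}
\kappa=\frac{b^-}{a}\,\one_{\{M=0\}}.
\end{equation}
\item[(ii)] $\partial_tM$ and $\partial_x^2M$ belong to $L^q_{\rm loc}(O)$ for all $q<\infty$, and $LM=b\,\one_{\{M>0\}}$ a.e.
\item[(iii)] The map $p\mapsto\mu_p$ is $C^\infty$ from $O\cap\{M>0\}$ into $L^1(\R)\cap C_b(\R)$.
\end{itemize}
\end{theorem}

As in \eqref{SDEdensity}, the coefficients $a$ and $b$ depend on the solution.

\begin{remark}
Three examples show the limits of assertion (i).

(a) \emph{The density need not be continuous.} Take $h(y)=y$, $f\equiv1$ and $0\le u_0\not\equiv0$. Then $a=1$, $b=-1$ and $\kappa=\one_{\{M=0\}}$. The open set $\{M>0\}$ is not empty. Also $K\ne0$, because a solution of $LM=-1$ with zero boundary values eventually becomes negative.

(b) \emph{The density need not be bounded up to the boundary.} Take $\sigma\equiv1$, $f=0$, $u_0=0$ and $h(y)=y-y^-$. For fixed $t>0$ and small $x$, the centered Gaussian variable $z(t,x)$ has variance at least $cx$. The constraint gives $k(t,x)\ge\frac12\E[z(t,x)^-]\ge c'\sqrt x$. A density bounded on $(0,t)\times(0,1)$ would give $k(t,x)\le Cx$.

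(c) \emph{The lower bound on $\sigma$ cannot be dropped.} Take $\sigma=0$, $f\equiv32$ and $h(t,x,y)=\max\{2y,y-1\}+16x(1-x)$. Then
\[
u(t,x)=u_0(x)=\min\{-8x(1-x),\,1-16x(1-x)\},\qquad K=32-\partial_x^2u
\]
is a flat solution, and $K$ charges the two lines on which $x(1-x)=1/8$.
\end{remark}

\begin{remark}
In Theorem \ref{thm:main}, suppose that $M>0$ on the parabolic boundary of $[0,T]\times[0,1]$. Then $\kappa$ is bounded on this rectangle. By Girsanov's theorem, the law of $u$ on $C([0,T]\times[0,1])$ is equivalent to the law of the solution without reflection, and its relative entropy with respect to that law is at most $\frac12\Lambda^2\int_0^T\!\int_0^1\kappa^2$. The two fields then have the same almost sure path properties.
\end{remark}

\section{Proof of Theorem \ref{thm:weyl}}

For $\ee=(e_1,e_2)\in\R^2$, let $D_\ee F(p)=F(p+\ee)-F(p)$. We also put $\|g\|_*=\sup_y|g(y)|/(1+|y|)$. We first bound high order differences for the equation on the line, and then transfer the bound to local solutions.

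\subsection{The equation on the line}
In this subsection, constants depend on $f$ and $\sigma$ only through $\Lambda$. For $\lambda\ge0$ set
\[
|\xi|_\lambda^2=\int_\R\xi(x)^2e^{-\lambda|x|}\,\dd x,\qquad N(\xi)=1+|f(0)|+|\xi|_1 .
\]
If $|\xi|_1<\infty$, let $v^\xi$ be the mild solution of
\begin{equation}\label{free}
Lv=-f(v)+\sigma(v)\dot W\quad\text{on }(0,\infty)\times\R,\qquad v(0)=\xi .
\end{equation}

\begin{lemma}\label{lem:basic}
Let $q\ge2$, $\lambda\ge1$ and $\tau>0$. For $0\le t\le5$,
\begin{equation}\label{Nbound}
\|N(v^\xi(t))\|_q\le CN(\xi).
\end{equation}
For $p=(t,x)$ and $p'=(t',x')$ with $t,t'\in[\tau,5]$ and $|x-x'|\le1$,
\begin{align}
\|v^\xi(p)\|_q&\le CN(\xi)e^{|x|/2},\label{moment}\\
\|v^\xi(p)-v^\xi(p')\|_q&\le CN(\xi)e^{|x|/2}d(p,p')^{1/2},\label{increment}\\
\|v^\xi(p)-v^\eta(p)\|_q&\le Ce^{\lambda|x|/2}|\xi-\eta|_\lambda.\label{stability}
\end{align}
\end{lemma}

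\begin{proof}
For $t\le5$ we have $G_t(x-y)e^{\lambda|y|}\le Ce^{\lambda|x|}G_{2t}(x-y)$. By Jensen's inequality,
\[
|G_t\xi(x)|^2\le Ct^{-1/2}e^{\lambda|x|}|\xi|_\lambda^2,\qquad |G_t\xi|_1\le C|\xi|_1 .
\]
By the Burkholder and Minkowski inequalities, $\Phi(t)=\sup_xe^{-\lambda|x|}\|v^\xi(t,x)-v^\eta(t,x)\|_q^2$ satisfies
\[
\Phi(t)\le Ct^{-1/2}|\xi-\eta|_\lambda^2+C\int_0^t(t-s)^{-1/2}\Phi(s)\,\dd s .
\]
The singular Gr\"onwall inequality gives \eqref{stability}. The same computation with $\lambda=1$ gives convergence of the Picard iteration, uniqueness, and
\begin{equation}\label{moment2}
\|v^\xi(t,x)\|_q^2\le CN(\xi)^2t^{-1/2}e^{|x|},
\end{equation}
which contains \eqref{moment}.

Since $\sigma$ is bounded, the stochastic convolution $Z$ in the mild form of \eqref{free} satisfies $\|Z(t,x)\|_q\le C$. Moreover,
\[
|v^\xi(t)|_1\le C|\xi|_1+C\int_0^tN(v^\xi(s))\,\dd s+|Z(t)|_1.
\]
Applying this bound along the Picard iteration and passing to the limit proves \eqref{Nbound}.

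For \eqref{increment}, note that the first derivatives of $G_t\xi(x)$ are bounded by $Ce^{|x|/2}|\xi|_1$ when $t\ge\tau$. The increment of $Z$ is controlled by \eqref{A1}. By the Cauchy--Schwarz inequality and \eqref{moment2}, the increment of the drift term has norm at most $CN(\xi)e^{|x|/2}(\int|G(p-\cdot)-G(p'-\cdot)|)^{1/2}$, and \eqref{A1} applies again.
\end{proof}

The next lemma follows from the coupling method of \cite{Wang}.

\begin{lemma}\label{lem:entropy}
Let $0<\tau\le1$, and let $F$ be measurable with $|F|\le C_FN^j$ for some $C_F$ and $j$. Then
\[
\big|\E F(v^\xi(\tau))-\E F(v^\eta(\tau))\big|\le C_\tau|\xi-\eta|_0\big(\|F(v^\xi(\tau))\|_2+\|F(v^\eta(\tau))\|_2\big).
\]
\end{lemma}

\begin{proof}
Assume $|\xi-\eta|_0<\infty$. Write $v=v^\xi$ and $\alpha(t)=1-t/\tau$. For $t<\tau$, let $X$ solve
\[
LX=-\frac{f(v+\alpha X)-f(v)}{\alpha}+\frac{\sigma(v+\alpha X)-\sigma(v)}{\alpha}\,\dot W,\qquad X(0)=\eta-\xi .
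\]
The coefficients are $\Lambda$-Lipschitz in $X$ and vanish at $X=0$. Hence
\[
\E|X(t)|_0^2\le C|\xi-\eta|_0^2+C\int_0^t(t-s)^{-1/2}\,\E|X(s)|_0^2\,\dd s,
\]
and so $\E|X(t)|_0^2\le C|\xi-\eta|_0^2$. The field $Y=v+\alpha X$ satisfies $Y(0)=\eta$, $Y(\tau)=v(\tau)$ and
\[
LY=-f(Y)+\sigma(Y)(\dot W+\phi),\qquad\phi=-\frac{X}{\tau\sigma(Y)} .
\]
Let $T_i=\tau\wedge\inf\{t:\int_0^t|\phi(s)|_0^2\,\dd s\ge i\}$, and let $Y_i$ solve the last equation with $\phi\one_{\{t\le T_i\}}$ in place of $\phi$. By Girsanov's theorem and uniqueness, $Y_i$ has the law of $v^\eta$ under a probability $\mathbb Q_i$ for which the relative entropy satisfies
\[
H(\PP|\mathbb Q_i)=\tfrac12\E\int_0^{T_i}|\phi(s)|_0^2\,\dd s\le C_\tau|\xi-\eta|_0^2 .
\]
Also $\PP(Y_i(\tau)\ne v(\tau))\le\PP(T_i<\tau)\to0$. Relative entropy decreases under measurable maps and is lower semicontinuous. Therefore the laws $\nu$ and $\nu'$ of $v^\xi(\tau)$ and $v^\eta(\tau)$ satisfy $H(\nu|\nu')\le C_\tau|\xi-\eta|_0^2$. The lemma follows from the Cauchy--Schwarz inequality and the bound $\int(\sqrt{\dd\nu}-\sqrt{\dd\nu'})^2\le H(\nu|\nu')$.
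\end{proof}

\begin{proposition}\label{prop:diff}
Let $g\in\Lip$ and $U_\xi(p)=\E[g(v^\xi(p))]$. For all integers $n,m\ge1$ there is $C=C(\Lambda,n,m)$ such that
\[
|D_\ee^nU_\xi(p)|\le C\big(|\ee|^{n/8}\|g\|_*+|\ee|^m[g]\big)N(\xi)^{n+1}
\]
whenever $p\in[1,3]\times[-1,1]$, $e_1\ge0$ and $0<|\ee|\le1/n$.
\end{proposition}

\begin{proof}
The Markov property and the translation invariance of \eqref{free} give
\begin{equation}\label{markov}
U_\xi(t+s,x+y)=\E\big[U_{v^\xi(s,\,\cdot+y)}(t,x)\big].
\end{equation}
Put $\tau=1/(2n+1)$ and $\delta=|\ee|^{1/4}$, and define
\[
A_j(\xi)=D_\ee^jU_\xi((2j+1)\tau,0),\qquad B_j(\xi)=D_\ee^jU_\xi((2j+2)\tau,0).
\]
With $\zeta=v^\xi(\tau)$ and $\zeta'=v^\xi(\tau+e_1,\cdot+e_2)$, identity \eqref{markov} yields
\begin{equation}\label{recursion}
B_j(\xi)=\E A_j(\zeta),\qquad A_{j+1}(\xi)=\E\big[B_j(\zeta')-B_j(\zeta)\big].
\end{equation}
We show by induction on $j\le n$ that
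\begin{equation}\label{induction}
|A_j(\xi)|\le Cs_jN(\xi)^{j+1},\qquad s_j:=\delta^{j/2}\|g\|_*+\delta^{4m}[g].
\end{equation}
The case $j=0$ follows from \eqref{moment}.

Suppose that \eqref{induction} holds for some $j<n$, and let $\lambda=8m+1$. We have two bounds for $B_j$:
\begin{align}
|B_j(\eta)-B_j(\eta')|&\le Cs_j\big(N(\eta)+N(\eta')\big)^{j+1}|\eta-\eta'|_0,\label{near}\\
|B_j(\eta)-B_j(\eta')|&\le C[g]\,|\eta-\eta'|_\lambda.\label{far}
\end{align}
The first follows from \eqref{recursion}, Lemma \ref{lem:entropy} and \eqref{Nbound}. The second follows by applying \eqref{stability} to each of the $j+1$ terms of $B_j$.

Let $R=\log(1/\delta)$. Let $\zeta''$ equal $\zeta'$ on $[-R,R]$ and $\zeta$ elsewhere. By \eqref{increment},
\begin{align*}
\E|\zeta''-\zeta|_0^2&\le CN(\xi)^2\delta^2e^R=CN(\xi)^2\delta,\\
\E|\zeta'-\zeta''|_\lambda^2&\le CN(\xi)^2e^{-(\lambda-1)R}=CN(\xi)^2\delta^{8m}.
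\end{align*}
Moreover $N(\zeta'')\le N(\zeta)+N(\zeta')$, and each $L^q(\Omega)$ norm of the right side is at most $CN(\xi)$. Apply \eqref{near} to $(\zeta'',\zeta)$ and \eqref{far} to $(\zeta',\zeta'')$. By \eqref{recursion} and the Cauchy--Schwarz inequality,
\[
|A_{j+1}(\xi)|\le Cs_j\delta^{1/2}N(\xi)^{j+2}+C\delta^{4m}[g]N(\xi)\le Cs_{j+1}N(\xi)^{j+2}.
\]
This proves \eqref{induction}. Finally, $D_\ee^nU_\xi(t,x)=\E A_n(v^\xi(t-1,\cdot+x))$ by \eqref{markov}, and \eqref{Nbound} completes the proof.
\end{proof}

\subsection{Localization}\label{sec:loc}
Let $(u,K)$ be a local solution in $O$, and let $A\subset O$ be compact. Choose $c_0>0$ and $\chi\in C_c^\infty(O)$ with $0\le\chi\le1$ and $\chi=1$ on $\{d(\cdot,A)<2c_0\}$. Extend $\bar u=\chi u$ and $\bar K=\chi K$ by zero. From now on, constants may depend on the solution, on $A$ and on $\chi$. By \eqref{morrey}, $\bar K(Q_r(p))\le Cr^{3/2}$ for all $p$ and $r$. In particular, $\bar K$ charges no line $\{t=s\}$.

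The product rule gives
\begin{equation}\label{cutoff}
L\bar u=-f(\bar u)+\sigma(\bar u)\dot W+\bar K+F_0+\partial_xF_1+F_2\dot W,
\end{equation}
where
\[
F_0=f(\bar u)-\chi f(u)+(\partial_t\chi+\partial_x^2\chi)u,\qquad F_1=-2u\,\partial_x\chi,\qquad F_2=\chi\sigma(u)-\sigma(\bar u).
\]
The adapted fields $F_i$ have uniformly bounded moments and vanish on $\{d(\cdot,A)<2c_0\}$. Since $\bar u$ has compact support, we can test \eqref{cutoff} against mollified heat kernels. This shows that \eqref{cutoff} holds in mild form from time $0$, and hence from any initial time. Lemma \ref{lem:kernel} then gives
\begin{equation}\label{holder}
\|\bar u(p)-\bar u(p')\|_q\le C_q\,d(p,p')^{1/2},\qquad p,p'\in\R_+\times\R .
\end{equation}

Let $p_0=(t_0,x_0)\in A$, let $\rho>0$ be small, and put $s=t_0-2\rho^2$. Let $v$ solve the equation in \eqref{free} from time $s$, with $v(s)=\bar u(s)$ and the same noise. Define
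\[
w(p)=\int_{\{t'>s\}}G(p-p')\bar K(\dd p'),\qquad V_g(t,x)=\E\big[g(v(s+\rho^2t,x_0+\rho x))\big].
\]

\begin{lemma}\label{lem:local}
Let $n,m\ge1$. The following hold uniformly in $p_0\in A$ and in sufficiently small $\rho$.
\begin{itemize}
\item[(i)] On $Q_\rho(p_0)$ we have $0\le w\le C\rho^{1/2}$ and
\[
\|u(p)-v(p)-w(p)\|_2\le C\rho^{1/2}w(p)+C\rho^m .
\]
\item[(ii)] For $g\in\Lip$, the function $V_g$ is continuous on $[1,3]\times[-1,1]$. On this set, for $e_1\ge0$ and $|\ee|\le1/n$,
\[
|V_g|\le C\|g\|_*,\qquad|D_\ee^nV_g|\le C\big(|\ee|^{n/8}\|g\|_*+|\ee|^m[g]\big).
\]
\end{itemize}
\end{lemma}

\begin{proof}
(i) We work on the strip $S=(s,s+3\rho^2]\times\R$. There $w\le C\rho^{1/2}$ by Lemma \ref{lem:kernel}(ii). Put $\omega(t,x)=e^{|x-x_0|/\rho}$.

Let $J$ be the contribution of $F_0,F_1,F_2$ to the mild form of \eqref{cutoff} from time $s$. Then $\|J\|_2\le C$ on $S$. If $|x-x_0|\le c_0$, the $F_i$ vanish on $S$ within spatial distance $c_0$ of $x$, and the Gaussian decay of $G$ and $\partial_xG$ gives $\|J(t,x)\|_2\le C\rho^m$. Hence $\|J\|_2\le C\rho^m\omega$ on all of $S$.

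For $\varphi\ge0$ on $S$, define the monotone sublinear operator
\[
\mathcal T\varphi=G*(\one_S\varphi)+\big(G^2*(\one_S\varphi^2)\big)^{1/2},
\]
where $*$ is space-time convolution. Gaussian integration gives $\mathcal T\omega\le C\rho^{1/2}\omega$ on $S$. By Minkowski's inequality and \eqref{A3}, for $p\in S$,
\[
\mathcal Tw(p)\le\int_{\{t'>s\}}\big[G*G+(G^2*G^2)^{1/2}\big](p-p')\,\bar K(\dd p')\le C\rho^{1/2}w(p).
\]
Let $\varphi=\|\bar u-v-w\|_2$, which is bounded on $S$. Subtracting the two mild equations gives
\[
\varphi\le\Lambda\mathcal T(\varphi+w)+\|J\|_2.
\]
The finite number $\Gamma=\sup_S\varphi/(\rho^{1/2}w+\rho^m\omega)$ therefore satisfies $\Gamma\le C\rho^{1/2}\Gamma+C$. Thus $\Gamma\le C$ for small $\rho$, which proves (i).

(ii) Condition on $\mathcal F_s$, and put $y_0=\bar u(s,x_0)$. The field $\rho^{-1/2}(v(s+\rho^2t,x_0+\rho x)-y_0)$ solves \eqref{free}, driven by a white noise independent of $\mathcal F_s$. Its coefficients and initial value are
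\[
\rho^{3/2}f(y_0+\rho^{1/2}\,\cdot),\qquad\sigma(y_0+\rho^{1/2}\,\cdot),\qquad\xi(x)=\rho^{-1/2}\big(\bar u(s,x_0+\rho x)-y_0\big).
\]
These coefficients satisfy (I) with the same $\Lambda$. By \eqref{holder}, $\|\xi(x)\|_q\le C_q|x|^{1/2}$, so all moments of the corresponding $N(\xi)$ are bounded uniformly in $\rho$ and $p_0$. The function $\tilde g=g(y_0+\rho^{1/2}\,\cdot)$ satisfies $[\tilde g]\le[g]$ and $\|\tilde g\|_*\le(1+|y_0|)\|g\|_*$. Apply Lemma \ref{lem:basic} and Proposition \ref{prop:diff} to $\tilde g$, and take expectations.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:weyl}]
By Lemma \ref{lem:density}, the densities exist and $p\mapsto\mu_p$ is continuous into $L^1\cap C_b$. Replacing $O$ by $O\setminus\supp K$, we may assume $K=0$, so that $w=0$.

Fix $n$. Let $p_0\in A$, let $\ee$ be small with $e_1\ge0$, and take $\rho=|\ee|^{1/4}$. The points $p_0+j\ee$, $0\le j\le n$, lie in $Q_\rho(p_0)$. The rescaled increment $(e_1/\rho^2,e_2/\rho)$ has length at most $\rho^2$. For bounded Lipschitz $g$, Lemma \ref{lem:local} with $m=6n$ gives
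\[
\Big|\int_\R g\,D_\ee^n\mu_{p_0}\,\dd y\Big|\le C\big(\rho^{n/4}\sup|g|+\rho^{6n}[g]\big).
\]
If $g$ is only measurable with $|g|\le1$, mollify it at scale $\rho^{5n}$. The mollified function has Lipschitz constant at most $C\rho^{-5n}$. By \eqref{L1holder}, the left side changes by at most $C\rho^{5n/18}\le C\rho^{n/4}$. Consequently
\[
\|D_\ee^n\mu_{p_0}\|_{L^1}\le C|\ee|^{n/16}.
\]
The inequality $\sup|F|\le C\|F\|_{L^1}^{1/5}\|F\|_{C^{1/4}}^{4/5}$ and Lemma \ref{lem:density} now give $\sup_y|D_\ee^n\mu_{p_0}(y)|\le C|\ee|^{n/80}$. Since $n$ and $A$ are arbitrary, Lemma \ref{lem:differences} finishes the proof.
\end{proof}

\section{Proof of Theorem \ref{thm:ito}}

Put $\beta=1/36$. Since $a(p)=\int\partial_yh(p,y)\mu_p(y)\,\dd y$, estimate \eqref{L1holder} shows that locally
\[
|a(p)-a(p')|\le Cd(p,p')^\beta.
\]
Define the distribution $b=LM-aK$. We keep the notation of Section \ref{sec:loc}. For small $r$ we use the scales
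\[
\rho=r^{1-\eta},\qquad R=r^{1-2\eta},\qquad\text{with }\eta=10^{-3},
\]
and we fix $n=3000$. These choices give
\begin{equation}\label{scales}
(r/\rho)^n=r^3,\qquad\rho^4\le r^3,\qquad\rho^\beta r^{-3}\le R^{\gamma-3}.
\end{equation}
For a test function $\psi$, write $\psi_r^{p_0}(t,x)=r^{-3}\psi\big((t-t_0)/r^2,(x-x_0)/r\big)$.

\begin{lemma}\label{lem:means}
Let $\psi\in C_c^\infty(Q_1(0))$ be orthogonal to all polynomials of degree less than $n$. Then, uniformly in $p_0\in A$ and small $r$,
\[
|\langle b,\psi_r^{p_0}\rangle|\le Cr+CR^{\gamma-3}\bar K(Q_R(p_0)).
\]
\end{lemma}

\begin{proof}
Let $M_0(p)=\E[h(p,v(p))]$.

\emph{Step 1: the effect of $K$.} For $p\in Q_\rho(p_0)$,
\[
M(p)-\E\big[h(p,u(p)-w(p))\big]=w(p)\int_0^1\!\!\int_\R\partial_yh(p,y)\,\mu_p(y+\lambda w(p))\,\dd y\,\dd\lambda .
\]
Since $w(p)\le C\rho^{1/2}$, estimate \eqref{L1holder}, applied on a compact neighbourhood of $A$, shows that the double integral equals $a(p_0)+O(\rho^\beta)$. Together with Lemma \ref{lem:local}(i) for $m=4$, this gives
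\begin{equation}\label{expansion}
|M-M_0-a(p_0)w|\le C\rho^\beta w+Cr^3\qquad\text{on }Q_\rho(p_0).
\end{equation}

\emph{Step 2: $M_0$ is close to a polynomial.} Let $B=[\frac32,\frac52]\times[-\frac12,\frac12]$. Apply Lemma \ref{lem:local}(ii) with differences of order $8n+8$ and with $m=n+1$. By Lemma \ref{lem:differences}, the linear map $g\mapsto V_g$ is bounded from $\Lip$ into $C^n(B)$, uniformly in $p_0$ and $\rho$.

The $\Lip$-valued map $(t,x)\mapsto g_{t,x}:=h(s+\rho^2t,x_0+\rho x,\cdot)$ also has uniformly bounded derivatives up to order $n$ on $B$. Hence
\[
(t,x)\mapsto M_0(s+\rho^2t,x_0+\rho x)=V_{g_{t,x}}(t,x)
\]
is uniformly bounded in $C^n(B)$. Taylor's formula at $(2,0)$ provides a polynomial $P$ of degree less than $n$ such that
\begin{equation}\label{taylor}
|M_0-P|\le C(r/\rho)^n=Cr^3\qquad\text{on }Q_r(p_0).
\end{equation}

\emph{Step 3: testing.} We have $Lw=K$ on $Q_r(p_0)$ and $\langle LP,\psi_r^{p_0}\rangle=0$. Thus
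\[
\langle b,\psi_r^{p_0}\rangle=\langle M-P-a(p_0)w,\,L^*\psi_r^{p_0}\rangle-\int(a-a(p_0))\psi_r^{p_0}\,\dd K .
\]
Since $|L^*\psi_r^{p_0}|\le Cr^{-5}$, estimates \eqref{expansion} and \eqref{taylor} give
\begin{equation}\label{tested}
|\langle b,\psi_r^{p_0}\rangle|\le Cr+C\rho^\beta r^{-5}\int_{Q_r(p_0)}w\,\dd p+Cr^{\beta-3}\bar K(Q_r(p_0)).
\end{equation}
For every $p'$ we have $\int_{Q_r(p_0)}G(p-p')\,\dd p\le2r^2$. Only points $p'$ with $s<t'<t_0+r^2$ contribute to $w$ on $Q_r(p_0)$. If such a point lies outside $Q_R(p_0)$, then $|x'-x_0|\ge R$, so that
\[
G(p-p')\le CR^{-1}e^{-cR^2/\rho^2}\le Cr^3,\qquad p\in Q_r(p_0).
\]
As $\bar K$ is finite, it follows that $\int_{Q_r(p_0)}w\,\dd p\le2r^2\bar K(Q_R(p_0))+Cr^6$. Insert this in \eqref{tested} and use \eqref{scales}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:ito}]
Choose $\theta\in C_c^\infty(Q_1(0))$ such that $\int P\theta=P(0)$ for all polynomials $P$ of degree less than $n$. Lemma \ref{lem:means} applies to $\psi=\theta_{1/2}^0-\theta$. For $j\ge j_0$, with $j_0$ large, put
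\[
r_j=2^{-j},\qquad R_j=r_j^{1-2\eta},\qquad b_j(p)=\langle b,\theta_{r_j}^p\rangle.
\]
The functions $b_j$ are smooth and converge to $b$ in distributions, and $b_{j+1}(p)-b_j(p)=\langle b,\psi_{r_j}^p\rangle$. Since $(R_j)$ is a geometric sequence, we obtain, for $p\in A$,
\begin{align*}
\sum_{j\ge j_0}|b_{j+1}(p)-b_j(p)|&\le C+C\int\sum_{j\ge j_0}R_j^{\gamma-3}\one_{\{d(p,p')<R_j\}}\,\bar K(\dd p')\\
&\le C+C\int d(p,p')^{\gamma-3}\,\bar K(\dd p').
\end{align*}
The kernel $d(\cdot,0)^{\gamma-3}$ is locally integrable, so the right side belongs to $L^1(A)$. Hence $(b_j)$ converges in $L^1(A)$. As $A$ is arbitrary, $b\in L^1_{\rm loc}(O)$ and \eqref{riesz} holds.

If $K$ has a locally bounded density, then $\bar K(Q_R(p))\le CR^3$, and $|b_{j+1}-b_j|\le Cr_j^{\gamma/2}$ on $A$. Applying Lemma \ref{lem:means} to $\partial_t\psi$ and $\partial_x\psi$ gives $|\nabla(b_{j+1}-b_j)|\le Cr_j^{\gamma/2-2}$. Therefore, locally,
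\[
|b(p)-b(p')|\le C\sum_{j\ge j_0}r_j^{\gamma/2}\min\{1,r_j^{-2}|p-p'|\}\le C|p-p'|^{\gamma/4}.\qedhere
\]
\end{proof}

\section{Proof of Theorem \ref{thm:main}}

We use the following form of Kato's inequality twice: first to verify \eqref{morrey}, and then to bound $K$ by $b$.

\begin{lemma}\label{lem:kato}
Let $F\ge0$ be continuous on an open set, and suppose that $LF$ is a signed Radon measure $\nu$. For $\delta>0$ and every test function $\psi\ge0$,
\[
\int\psi\,e^{-F/\delta}\,\dd\nu\le\delta\int|L^*\psi|\,\dd p .
\]
\end{lemma}

\begin{proof}
The function $\Psi(y)=\delta(1-e^{-y/\delta})$ is concave and maps $\R_+$ into $[0,\delta]$. For the mollifications $F_\eps$ and $\nu_\eps$,
\[
L\Psi(F_\eps)=\Psi'(F_\eps)\nu_\eps-\Psi''(F_\eps)(\partial_xF_\eps)^2\ge e^{-F_\eps/\delta}\nu_\eps .
\]
Test against $\psi$ and let $\eps\to0$. The limit is justified because $F_\eps\to F$ locally uniformly, while $\nu_\eps\to\nu$ vaguely with locally bounded total variation.
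\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
Since $M$ is continuous, \eqref{constraint} implies that $M=0$ on $\supp K$.

\emph{Step 1: $(u,K)$ is a local solution.} Only \eqref{morrey} needs proof. Put $\Phi_p(y)=\E[h(p,z(p)+y)]$. The standard increment estimates for $G^D$, the analogues of \eqref{A1}, give $\|z(p)-z(p')\|_2\le Cd(p,p')^{1/2}$ on compact subsets of $O$. By (H1) and (H2),
\[
|\Phi_p(y)-\Phi_{p'}(y)|\le Cd(p,p')^{1/2}
\]
on such sets, for $y$ in a bounded interval. If $p\in\supp K$, then
\[
\Phi_p(k(p))=0\le\Phi_{p'}(k(p'))\le\Phi_p(k(p'))+Cd(p,p')^{1/2}.
\]
As $\Phi_p$ has slope at least $c_h$, it follows that $k(p)\le k(p')+Cd(p,p')^{1/2}$.

On a small box $Q_{2r}(p_0)$, let $F=k-\inf_{Q_{2r}(p_0)}k$. Then $F\ge0$ and $LF=K$, and we have just shown that $F\le\delta:=Cr^{1/2}$ on $\supp K$. Choose $0\le\psi\in C_c^\infty(Q_{2r}(p_0))$ with $\psi=1$ on $Q_r(p_0)$ and $|L^*\psi|\le Cr^{-2}$. Lemma \ref{lem:kato} gives
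\[
e^{-1}K(Q_r(p_0))\le C\delta r=Cr^{3/2},
\]
locally uniformly in $p_0$. This is \eqref{morrey}.

\emph{Step 2: absolute continuity.} By Theorem \ref{thm:ito}, $LM=aK+b$ with $b\in L^1_{\rm loc}(O)$, and $a\ge c_h$ by (H1). Apply Lemma \ref{lem:kato} to $F=M$. Since $M=0$ on $\supp K$,
\[
\int\psi a\,\dd K+\int\psi\,e^{-M/\delta}b\,\dd p\le\delta\int|L^*\psi|\,\dd p .
\]
Letting $\delta\to0$ gives $aK\le-b\,\one_{\{M=0\}}\,\dd p$. Thus $K$ has a density $\kappa$, and $0\le\kappa\le|b|/c_h$.

\emph{Step 3: local boundedness.} By \eqref{riesz}, for every compact $A\subset O$,
\[
\kappa(p)\le C+C\int_{A'}d(p,p')^{\gamma-3}\kappa(p')\,\dd p'\qquad\text{for a.e. }p\in A.
\]
The kernel belongs to $L^\alpha_{\rm loc}$ whenever $0\le1-1/\alpha<\gamma/3$. By Young's inequality, $\kappa\in L^q_{\rm loc}(O)$ implies $\kappa\in L^{q'}_{\rm loc}(O)$, where $1/q'=\max\{1/q-\gamma/4,0\}$. Starting from $q=1$, we reach $\kappa\in L^\infty_{\rm loc}(O)$ in finitely many steps. The last assertion of Theorem \ref{thm:ito} now shows that $b$ is locally H\"older continuous.

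\emph{Step 4: identification of the density.} We have $LM=a\kappa+b\in L^\infty_{\rm loc}(O)$. The interior $L^q$ estimates for the heat operator \cite[Chapter IV]{LSU} give $\partial_tM,\partial_xM,\partial_x^2M\in L^q_{\rm loc}(O)$ for all $q<\infty$.

The derivative of an absolutely continuous function of one variable vanishes a.e.\ on each level set. Applying this along coordinate lines to $M$, and then to $\partial_xM$, gives $LM=0$ a.e.\ on $\{M=0\}$. Hence $a\kappa=-b=b^-$ a.e.\ on that set. On $\{M>0\}$ we have $\kappa=0$ and $LM=b$. This proves (i) and (ii). Assertion (iii) follows from Theorem \ref{thm:weyl}.
\end{proof}

\section{Appendix}

We first record some standard properties of the heat kernel.

\begin{lemma}\label{lem:kernel}
{\rm(i)} For $p,p'\in[0,T]\times\R$, the function $\Delta=G(p-\cdot)-G(p'-\cdot)$ satisfies
\begin{equation}\label{A1}
\int_{\R_+\times\R}\big(|\Delta|+\Delta^2\big)\le C_T\,d(p,p'),\qquad\int_{\R_+\times\R}|\partial_x\Delta|\le C_T\,d(p,p')^{1/2}.
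\end{equation}

{\rm(ii)} Let $\nu\ge0$ have compact support, with $\nu(Q_r(p))\le Cr^{3/2}$ for all $p$ and $r$. Then $G*\nu$ is bounded and $\frac12$-H\"older continuous for $d$, and
\[
\int_{\{t'>t-r^2\}}G(p-p')\,\nu(\dd p')\le Cr^{1/2}.
\]

{\rm(iii)} For space-time convolution,
\begin{equation}\label{A3}
G*G=tG,\qquad G^2*G^2=(\pi t/8)^{1/2}G^2 .
\end{equation}
\end{lemma}

\begin{proof}
For (i) and (ii) we use the bounds
\[
|\partial_t^i\partial_x^jG_t(x)|\le Ct^{-i-j/2}G_{2t}(x)\le Cd((t,x),0)^{-1-2i-j}.
\]
Let $d=d(p,p')$. In (i), estimate the two kernels separately at time lags below $4d^2$, and use the mean value theorem at larger lags.

In (ii), decompose into dyadic shells around $p$. A shell of radius $\ell$ contributes at most $C\ell^{1/2}$ to $G*\nu(p)$. If $\ell\ge4d$, it contributes at most $Cd\ell^{-1/2}$ to the increment between $p$ and $p'$. If $\ell\ge2r$, it contributes at most $C\ell^{1/2}e^{-c\ell^2/r^2}$ to the last integral. Summing over the shells proves (ii).

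Part (iii) follows from the semigroup property and the identity $G_t^2=(8\pi t)^{-1/2}G_{t/2}$.
\end{proof}

The next lemma is the classical criterion for smoothness by finite differences.

\begin{lemma}\label{lem:differences}
Let $F$ be a continuous map from an open set $B\subset\R^2$ into a Banach space, with $\|F\|\le1$. Suppose that $\|D_\ee^nF(p)\|\le|\ee|^\alpha$ whenever $e_1\ge0$, $|\ee|\le r_0$ and $p,p+\ee,\dots,p+n\ee\in B$. Then $F$ is $C^l$ for every integer $l<\alpha$. Its $C^l$ norm on a compact set $B'\subset B$ is bounded in terms of $B,B',n,\alpha$ and $r_0$ only.
\end{lemma}

\begin{proof}
The sign of $e_1$ is immaterial, because $D_{-\ee}^nF(p)=(-1)^nD_\ee^nF(p-n\ee)$. Average $(-1)^nD_{r\ee}^nF$ over $\ee$ against a smooth probability density supported in the unit ball. The result is $F-F*\Theta_r$, where $\Theta_r=r^{-2}\Theta(\cdot/r)$ for a fixed $\Theta\in C_c^\infty$ with integral one. Hence $\|F-F*\Theta_r\|\le r^\alpha$ near $B'$ for small $r$. The derivatives of order $l$ of
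\[
F*\Theta_r*\Theta_r-F*\Theta_{2r}*\Theta_{2r}=(F*\Theta_r-F*\Theta_{2r})*(\Theta_r+\Theta_{2r})
\]
are therefore $O(r^{\alpha-l})$. Sum over dyadic $r$.
\end{proof}

The last lemma concerns regularity in the state variable. It combines the one-step Gaussian approximation of Fournier and Printems \cite{FP} with higher order cancellations, as in \cite{DR,BC}. From Section 3 it uses only \eqref{cutoff} and \eqref{holder}.

\begin{lemma}\label{lem:density}
Assume {\rm(I)}. Let $(u,K)$ be a local solution in $O$, and let $A\subset O$ be compact. For $p\in A$, the variable $u(p)$ has a density $\mu_p$ with $\|\mu_p\|_{C^{1/4}(\R)}\le C$. For $p,p'\in A$ and $y\in\R$,
\begin{equation}\label{L1holder}
\|\mu_p(\cdot+y)-\mu_{p'}\|_{L^1\cap C_b}\le C\big(|y|+d(p,p')^{1/2}\big)^{1/18}.
\end{equation}
\end{lemma}

\begin{proof}
Fix $p=(t,x)\in A$, and let $\mu$ be the law of $u(p)$. For small $\eps$, the mild form of \eqref{cutoff} from time $s=t-\eps^4$ gives
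\[
u(p)=Z+\sigma(\bar u(s,x))\,I+\mathcal R,\qquad I=\int_{\{t'>s\}}G(p-p')\,W(\dd p').
\]
Here $Z$ is the sum of $G_{t-s}\bar u(s)(x)$ and the potential of $\bar K$ after time $s$, so it is $\mathcal F_s$-measurable. The variable $I$ is Gaussian with variance $\eps^2/\sqrt{2\pi}$ and is independent of $\mathcal F_s$. Thus $u(p)-\mathcal R$ has a smooth density whose seventh derivative is bounded by $C\eps^{-8}$. The drift and the fields $F_i$ contribute $O(\eps^4)$ to $\|\mathcal R\|_q$. By \eqref{holder},
\[
\|\mathcal R\|_q\le C\eps^4+C\Big(\int_0^{\eps^4}\!\!\int_\R G_{t'}(y)^2(\eps^2+|y|)\,\dd y\,\dd t'\Big)^{1/2}\le C\eps^2 .
\]

Let $\psi\in C_c^\infty(\R)$ be orthogonal to all polynomials of degree at most $6$. Put $\psi_r=r^{-1}\psi(\cdot/r)$ and
\[
S(r)=r^{-1}\sup_y\PP(|u(p)-y|\le r).
\]
Take $\eps=r^{3/4}$. Then
\[
|\E\psi_r(y-u(p)+\mathcal R)|\le Cr^7\eps^{-8}=Cr,\qquad\PP(|\mathcal R|>r^{5/4})\le Cr^2.
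\]
On the event $\{|\mathcal R|\le r^{5/4}\}$, removing $\mathcal R$ from the argument changes $\psi_r$ by at most $Cr^{-3/4}\one_{\{|u(p)-y|\le Cr\}}$. Hence
\begin{equation}\label{densitymeans}
\sup|\mu*\psi_r|\le Cr^{1/4}(1+S(r)).
\end{equation}

Choose $\theta\in C_c^\infty(\R)$ with integral one and with vanishing moments of orders $1,\dots,6$. Choose also $\varphi\in C_c^\infty(\R)$ with $\varphi\ge\one_{[-1,1]}$. Estimate \eqref{densitymeans} applies both to $\theta_{1/2}-\theta$ and to $\varphi-\varphi*\theta$. With $r_j=2^{-j}$ and $j\ge j_0$, telescoping gives
\[
S(r_j)\le C\sup|\mu*\theta_{r_j}|+\sup|\mu*(\varphi-\varphi*\theta)_{r_j}|\le C+C\sum_{i=j_0}^jr_i^{1/4}S(r_i).
\]
For large $j$ the term $i=j$ can be absorbed on the left, and for the remaining $j$ we use $S(r)\le1/r$. The discrete Gr\"onwall inequality yields $\sup_jS(r_j)\le C$.

Now apply \eqref{densitymeans} to $\psi=\theta_{1/2}-\theta$ and to $\psi'$. The function $\mu*\psi_{r_j}$ is $O(r_j^{1/4})$, and its derivative is $O(r_j^{-3/4})$. Therefore $\mu=\mu*\theta_{r_{j_0}}+\sum_{j\ge j_0}\mu*\psi_{r_j}$ is a function, with $C^{1/4}$ norm bounded uniformly in $p\in A$.

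It suffices to prove \eqref{L1holder} when $\delta=|y|+d(p,p')^{1/2}\le1$. Mollifying at scale $r$ and using \eqref{holder} gives
\[
\sup|\mu_p(\cdot+y)-\mu_{p'}|\le Cr^{1/4}+Cr^{-2}\delta.
\]
For $r=\delta^{4/9}$ this is $C\delta^{1/9}$. Since the first moments are bounded, the $L^1$ distance is at most $C\ell\delta^{1/9}+C/\ell$ for every $\ell\ge1$. Take $\ell=\delta^{-1/18}$.
\end{proof}

\end{document}
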